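\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,graphicx,natbib,times}

\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\twonorm}[1]{\lVert #1 \rVert_{2}}
\newcommand{\infnorm}[1]{\lVert #1 \rVert_{\infty}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\P}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{remark}{Remark}[section]

\title{Inductive Robust PCA via Iterative Hard Thresholding:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inductive robust PCA, one observes the sum of a sparse matrix and a low-rank matrix built from known features, and must recover both. Niranjan, Rajkumar and Tabulandhula showed that iterative hard thresholding does so at a linear rate. How little is needed to prove this? We give a self-contained proof that tracks one quantity, the spectral error of the latent matrix, and spends one triangle inequality on each thresholding step. Rectangular matrices need no separate treatment, and noise adds one term. We also correct the statement. Its sparsity assumption is printed with the first power of the feature condition number, whereas the original proof uses the square, and we show by example that the printed version is false. With the square, we obtain every original conclusion with the original constants. If the features are first orthonormalized, the condition number can be dropped altogether.
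\end{abstract}

\section{INTRODUCTION}
\textit{Principal Component Analysis (PCA)} approximates a data matrix by truncating its Singular Value Decomposition (SVD), and a single large erroneous entry can ruin the result. \textit{Robust PCA} therefore models the data as $M = L^* + S^*$, with $L^*$ of low rank and $S^*$ sparse but of arbitrary magnitude, and asks for both summands. In the \textit{inductive} version, we also know feature matrices $F_1, F_2$ such that
\[
L^* = F_1^\top W^* F_2
\]
for a small unknown latent matrix $W^*$. The version without features is called \textit{transductive}.

\begin{table}[t]
\centering
\caption{The two analyses of IRPCA-IHT. Both need $z \le n/(20\mu^2 d\kappa^2)$ and both give the rate $5^{-t}$.}
\label{tab:summary}
\resizebox{\textwidth}{!}{
\begin{tabular}{lll}
\hline
 & \citep{niranjan2017} & \textbf{This work} \\
\hline
Quantity tracked & $\infnorm{L_t - L^*}$ & $\twonorm{W_t - W^*}$ \\
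Entry-wise step & Two cases and a contradiction & Triangle inequality \\
Spectral step & Expansion of the SVD of the perturbed matrix & Triangle inequality \\
Bounds quoted without proof & Weyl's lemma; Lemma 4 of \citep{netrapalli2014} & None \\
Noise & Two further lemmas & One further term \\
Rectangular matrices & Symmetric embedding & No further argument \\
\hline
\end{tabular}}
\end{table}

\subsection{A SHORTER ANALYSIS: MOTIVATION}
The IRPCA-IHT algorithm of \citet{niranjan2017} alternates between thresholding entries and truncating singular values. Their main result (Theorem~3.1 there) is global linear convergence for symmetric noiseless data. They extend it to noisy data by repeating the argument (Theorem~3.2 there), and to rectangular data by an embedding (Claim~3.1 there). We show that all three follow from one short computation. It never needs to know which corrupted entries are detected or which singular vectors are kept, but only how far each operation moves its input.

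\subsection{RELATED WORK}
We review the two settings in turn and record the origin of each ingredient.

\paragraph{Transductive setting: }Convex methods were analyzed by \citet{chandrasekaran2011}, \citet{candes2011} and \citet{hsu2011}. We rely on the rank-sparsity incoherence idea of the first of these papers: bound the entry-wise norm by the spectral norm on the low-rank side, do the reverse on the sparse side, and require the product of the two constants to be small.

Among non-convex methods, \citet{netrapalli2014} introduced alternating projections with decreasing thresholds, together with the strategy of keeping the threshold above the current entry-wise error. Combining best low-rank approximation with the triangle inequality is a standard way to analyze a spectral \emph{initialization}; see \citep{yi2016} and \citep{cai2021}. Those works need a separate, longer argument for the later iterations. With incoherent features, the initialization estimate can simply be repeated, and this is all that our proof does.

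\paragraph{Inductive setting: }\citet{chiang2016} analyzed a convex program under random corruption. \citet{xue2017} analyzed a different algorithm, factored gradient descent with orthonormal features, under conditions involving the condition number of $L^*$. The closest work is \citep{niranjan2017}, which contains the only earlier convergence proof for IRPCA-IHT that we know of. The alternation between a sparse estimate and a low-rank estimate is already in that proof, and each inequality of our Lemma~\ref{lem:norms} has a counterpart there. We claim no new matrix inequality. The simplification lies in the steps that we remove, which are listed in Table~\ref{tab:summary}.

\subsection{OUR CONTRIBUTIONS}
\begin{enumerate}
\item \textit{Proof (Section~\ref{sec:noiseless}): }We prove the main theorem, directly for rectangular matrices, from the triangle inequality, the Cauchy--Schwarz inequality and a dimension count.
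\item \textit{Noise (Section~\ref{sec:noisy}): }The same computation gives the noisy guarantee, with no restriction on the noise level.
\item \textit{Assumptions (Sections~\ref{sec:rate} and~\ref{sec:cond}): }The theorem cannot be proved under its sparsity assumption as printed. We give a counterexample, and show that the exponent of the condition number used in both proofs is the best possible for this algorithm.
\end{enumerate}

\section{PROBLEM SETUP}

\subsection{NOTATION AND PRELIMINARIES}
We observe $M = L^* + S^* + N^* \in \R^{n_1 \times n_2}$, where $N^*$ is noise. We write $\twonorm{\cdot}$ for the Euclidean and spectral norms, $\infnorm{A} = \max_{ij}|A_{ij}|$, and $\Supp(A)$ for the set of positions where $A$ is non-zero.

For $k = 1,2$, the feature matrix $F_k \in \R^{d_k \times n_k}$ has full row rank and thin SVD $U_k \Sigma_k V_k^\top$, where $V_k \in \R^{n_k \times d_k}$. Let $s_k$ be its largest singular value and $\kappa_k$ its condition number. Its pseudoinverse $G_k = F_k^\top (F_k F_k^\top)^{-1}$ satisfies $F_k G_k = I$ and $\twonorm{G_k} = \kappa_k / s_k$.

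Each of $n, d, s, \kappa, \mu, z$ without a subscript denotes the geometric mean of its two subscripted versions. For instance, $n = \sqrt{n_1 n_2}$; the numbers $\mu_k$ and $z_k$ are defined below. In the symmetric case these are just the common values. Finally, put
\[
a := \mu^2 s^2 d/n, \qquad K := \mu^2 d \kappa^2, \qquad \text{so that} \qquad a \twonorm{G_1}\twonorm{G_2} = K/n .
\]

\subsection{ASSUMPTIONS}
\label{sec:assume}
\begin{enumerate}
\item \label{asm:feas} \textit{Feasibility: }$L^* = F_1^\top W^* F_2$ with $\rank(W^*) \le r$.
\item \label{asm:incoh} \textit{Incoherent features: }Every row of $V_k$ has norm at most $\mu_k \sqrt{d_k/n_k}$, for $k = 1,2$.
\item \label{asm:sps} \textit{Sparsity: }$S^*$ has at most $z_1$ non-zeros in each row and $z_2$ in each column, and $z \le n/(20K)$.
\item \label{asm:bdd} \textit{Known scale: }$\twonorm{W^*} \le c_W$ for a given $c_W > 0$.
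\end{enumerate}

\subsection{CORRUPTION RATE}
\label{sec:rate}
These are the assumptions of \citep{niranjan2017}, apart from the third. That paper prints the condition $z_k \le n_k/(20 \bar\mu^2 d_k \bar\kappa)$, where $\bar\mu = \max_k \mu_k$ and $\bar\kappa = \max_k \kappa_k$. In the symmetric case, this reads
\begin{equation}
\label{eqn:printed}
z \le \frac{n}{20 \mu^2 d \kappa}.
\end{equation}
However, step $\xi_7$ in the proof of its Lemma~3.2 uses $2\mu^2 d z \kappa^2/n \le 1/10$, which is exactly our Assumption~\ref{asm:sps}. Claim~\ref{clm:counter} shows that \eqref{eqn:printed} does not suffice, so $\bar\kappa$ must be read as $\bar\kappa^2$. With that reading, the geometric mean of the conditions for $k=1$ and $k=2$ implies Assumption~\ref{asm:sps}. Thus we assume no more than the original proof does.

\subsection{ALGORITHM}
Algorithm~\ref{alg:iht} restates the method. The operation $\P_\zeta$ sets to zero the entries of magnitude at most $\zeta$ and keeps the others. The operation $\P_r$ truncates an SVD to its $r$ largest singular values, with ties broken arbitrarily.

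\begin{algorithm}[h]
\caption{IRPCA-IHT \citep{niranjan2017}}
\label{alg:iht}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M, F_1, F_2, r, c_W$, noise parameter $\nu \ge 0$, number of iterations $T \ge 1$.
\STATE $W_0 \leftarrow 0$, $L_0 \leftarrow 0$.
\FOR{$t = 1, \ldots, T$}
\STATE $S_t \leftarrow \P_{\zeta_t}(M - L_{t-1})$, where $\zeta_t = a c_W 5^{1-t} + \nu$.
\STATE $W_t \leftarrow \P_r(Y_t)$, where $Y_t = G_1^\top (M - S_t) G_2$.
\STATE $L_t \leftarrow F_1^\top W_t F_2$.
\ENDFOR
\RETURN $W_T, L_T, S_T$.
\end{algorithmic}
\end{algorithm}

\section{ANALYSIS}

\subsection{PROOF OUTLINE}
If a matrix is within $\delta$ of its target and we move it by at most $\delta$, then it ends within $2\delta$ of the target. This applies to $\P_\zeta$ in the entry-wise norm and to $\P_r$ in the spectral norm. Passing from one norm to the other and back multiplies the error bound by $Kz/n \le 1/20$. One iteration therefore multiplies it by at most $2 \cdot 2/20 = 1/5$.

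\subsection{NOISELESS CASE}
\label{sec:noiseless}

\begin{theorem}[\textbf{Noiseless case: linear convergence}]
\label{thm:main}
Let Assumptions \ref{asm:feas}--\ref{asm:bdd} hold, with $N^* = 0$ and $\nu = 0$. If $\epsilon > 0$ and $T \ge 1 + \log_5(2 a c_W/\epsilon)$, then
\[
\infnorm{L_T - L^*} \le \epsilon, \quad \rank(L_T) \le r, \quad \infnorm{S_T - S^*} \le \epsilon, \quad \Supp(S_T) \subseteq \Supp(S^*).
\]
\end{theorem}

\begin{remark}
When $F_1 = F_2 = F$, we have $a = \mu^2 \sigma_{\max}^2(F)\, d/n$. Hence, with the correction of Section~\ref{sec:rate}, this contains Theorem~3.1 of \citep{niranjan2017}, as well as its asymmetric extension.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $t \ge 1$ that
\begin{equation}
\label{eqn:inv}
a \twonorm{W_{t-1} - W^*} \le \zeta_t .
\end{equation}
For $t = 1$ this is Assumption~\ref{asm:bdd}. Given \eqref{eqn:inv}, Lemma~\ref{lem:norms}(a) below shows that $M - L_{t-1} = S^* + (L^* - L_{t-1})$ is entry-wise within $\zeta_t$ of $S^*$. So $\P_{\zeta_t}$ erases all its entries outside $\Supp(S^*)$. Since $\P_{\zeta_t}$ moves no entry by more than $\zeta_t$, we obtain
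\begin{equation}
\label{eqn:sparse}
\Supp(S_t) \subseteq \Supp(S^*), \qquad \infnorm{S^* - S_t} \le 2\zeta_t .
\end{equation}
As $Y_t - W^* = G_1^\top (S^* - S_t) G_2$, it follows that
\begin{equation}
\label{eqn:chain}
a \twonorm{W_t - W^*}
\stackrel{\xi_1}{\le} 2a \twonorm{Y_t - W^*}
\le \frac{2K}{n} \twonorm{S^* - S_t}
\stackrel{\xi_2}{\le} \frac{4Kz}{n}\, \zeta_t
\stackrel{\xi_3}{\le} \frac{\zeta_t}{5} .
\end{equation}
Here $\xi_1$ is the triangle inequality with Lemma~\ref{lem:norms}(c), $\xi_2$ is \eqref{eqn:sparse} with Lemma~\ref{lem:norms}(b), and $\xi_3$ is Assumption~\ref{asm:sps}. Since $\zeta_t/5 = \zeta_{t+1}$, the induction is complete.

The choice of $T$ gives $2\zeta_T \le \epsilon$, so \eqref{eqn:sparse} proves both statements about $S_T$. Finally, $\infnorm{L_T - L^*} \le a\twonorm{W_T - W^*} \le \zeta_{T+1} \le \epsilon$ and $\rank(L_T) \le \rank(W_T) \le r$.
\end{proof}

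It remains to verify the three inequalities used. All are classical: (b) is a case of the test of \citet{schur1911}, and (c) is the spectral-norm form of the Eckart--Young theorem \citep{mirsky1960}.

\begin{lemma}[\textbf{Three norm inequalities}]
\label{lem:norms}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asm:incoh}, $\infnorm{F_1^\top X F_2} \le a \twonorm{X}$ for every $X \in \R^{d_1 \times d_2}$.
\item[(b)] If $E$ has at most $p$ non-zeros in each row and $q$ in each column, then $\twonorm{E} \le \sqrt{pq}\, \infnorm{E}$.
\item[(c)] If $\rank(W) \le r$, then $\twonorm{Y - \P_r(Y)} \le \twonorm{Y - W}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $(i,j)$ entry is $(F_1 e_i)^\top X (F_2 e_j)$, and $\twonorm{F_k e_i} \le s_k \twonorm{V_k^\top e_i} \le s_k \mu_k \sqrt{d_k/n_k}$.

(b) For unit vectors $x, y$, with all sums taken over $(i,j) \in \Supp(E)$,
\[
|x^\top E y| \le \infnorm{E} \sum |x_i y_j| \le \infnorm{E} \Big(\sum x_i^2\Big)^{1/2} \Big(\sum y_j^2\Big)^{1/2} \le \sqrt{pq}\, \infnorm{E}.
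\]

(c) If $\rank(Y) \le r$, the left side is zero. Otherwise, the span of the top $r+1$ right singular vectors of $Y$ contains a unit vector $x$ with $Wx = 0$, and $\twonorm{Y - \P_r(Y)} = \sigma_{r+1}(Y) \le \twonorm{Yx} = \twonorm{(Y - W)x} \le \twonorm{Y-W}$.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\subsection{NOISY CASE}
\label{sec:noisy}
The next statement contains Theorem~3.2 of \citep{niranjan2017} and its asymmetric extension, again with the correction of Section~\ref{sec:rate}. The value of $\nu$ is the one chosen in their proof. Their upper bound on $\infnorm{N^*}$ is not needed.

\begin{theorem}[\textbf{Noisy case: linear convergence to the noise level}]
\label{thm:noisy}
Let Assumptions \ref{asm:feas}--\ref{asm:bdd} hold, let $\eta \ge \infnorm{N^*}$, and set $\nu = (3K+1)\eta$. For $\epsilon$ and $T$ as in Theorem~\ref{thm:main}, we have $\rank(L_T) \le r$, $\Supp(S_T) \subseteq \Supp(S^*)$, and
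\[
\infnorm{L_T - L^*} \le \epsilon + 3K\eta, \qquad \infnorm{S_T - S^*} \le \epsilon + 8K\eta .
\]
\end{theorem}

\begin{proof}
The squared row norms of $V_k$ sum to $d_k$, so $\mu_k \ge 1$ and $K \ge 1$. Replace \eqref{eqn:inv} by
\[
a \twonorm{W_{t-1} - W^*} + \eta \le \zeta_t .
\]
This holds for $t=1$ because $\eta \le \nu$. It again places $M - L_{t-1}$ entry-wise within $\zeta_t$ of $S^*$, so it implies \eqref{eqn:sparse}. In \eqref{eqn:chain}, the matrix $S^* - S_t$ becomes $S^* - S_t + N^*$, and $\twonorm{N^*} \le n\eta$ by Lemma~\ref{lem:norms}(b). Therefore, using $K \ge 1$,
\[
a \twonorm{W_t - W^*} + \eta \le \frac{\zeta_t}{5} + (2K+1)\eta \le \frac{\zeta_t}{5} + \frac{4\nu}{5} = \zeta_{t+1},
\]
which closes the induction. We conclude that $\infnorm{L_T - L^*} \le \zeta_{T+1} - \eta \le \epsilon + 3K\eta$ and $\infnorm{S_T - S^*} \le 2\zeta_T \le \epsilon + (6K+2)\eta \le \epsilon + 8K\eta$. The rank bound holds by construction.
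\end{proof}

\section{ILL-CONDITIONED FEATURES}
\label{sec:cond}

\subsection{A COUNTEREXAMPLE TO THE PRINTED ASSUMPTION}
On the basis of simulations, \citet{niranjan2017} attribute the dependence on $\kappa$ to their analysis. In the worst case, it belongs to the algorithm. The pseudoinverse can magnify a corruption along a weak feature until $\P_r$ prefers it to the signal.

\begin{claim}[\textbf{The square is necessary}]
\label{clm:counter}
For every even $n \ge 6400$, there is a symmetric noiseless instance with $d = 2$, $r = z = \mu = c_W = 1$ and $\kappa = 2\sqrt{n}$ that satisfies Assumptions \ref{asm:feas}, \ref{asm:incoh}, \ref{asm:bdd} and condition~\eqref{eqn:printed}, but on which Algorithm~\ref{alg:iht} with $\nu = 0$ fails: for all $t \ge 2$, we have $\infnorm{L_t - L^*} > 1$ and every entry of $S_t$ is non-zero.
\end{claim}

\begin{proof}
Let $\one \in \R^n$ be the all-ones vector and let $u \in \{\pm 1\}^n$ be orthogonal to it. Take
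\[
F_1 = F_2 = F = \begin{pmatrix} \one^\top \\ u^\top/(2\sqrt{n}) \end{pmatrix}, \qquad W^* = \diag(1,0), \qquad L^* = \one\one^\top, \qquad S^* = \tfrac12 I .
\]
Then $FF^\top = \diag(n, 1/4)$, and the right singular vectors of $F$ are $\one/\sqrt{n}$ and $u/\sqrt{n}$. Hence $\kappa = 2\sqrt{n}$, $\mu = 1$ and $a = 2$. Condition~\eqref{eqn:printed} reads $1 \le \sqrt{n}/80$, which holds.

All entries of $M$ lie in $[1, 3/2]$ and $\zeta_1 = 2$, so $S_1 = 0$. Therefore
\[
Y_1 = W^* + \tfrac12 (FF^\top)^{-1} = \diag\Big(1 + \frac{1}{2n},\, 2\Big), \qquad W_1 = \diag(0,2), \qquad L_1 = \frac{uu^\top}{2n}.
\]
For $t \ge 2$, every entry of $M - L_1$ is at least $1 - 1/(2n) > 2/5 \ge \zeta_t$. Thus $L_{t-1} = L_1$ implies $S_t = M - L_1$, then $Y_t = W_1$, and then $L_t = L_1$. So the iterates never change again, and $\infnorm{L_1 - L^*} = 1 + 1/(2n)$.
\end{proof}

For any fixed $c > 0$ and $p < 2$, these instances satisfy $z \le cn/(\mu^2 d \kappa^p)$ once $n$ is large. Hence no exponent below $2$ is sufficient, whatever the constant.

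\subsection{ORTHONORMALIZED FEATURES}
The failure disappears if the features are made orthonormal, as they are in \citep{chiang2016} and \citep{xue2017}. After this preprocessing, even a condition weaker than \eqref{eqn:printed} is enough.

\begin{claim}[\textbf{Recovery without the condition number}]
Let $H_k = (F_k F_k^\top)^{1/2}$, and run Algorithm~\ref{alg:iht} with $H_k^{-1} F_k$ in place of $F_k$ and $s^2 c_W$ in place of $c_W$. Then Theorem~\ref{thm:main} holds, for the same $T$, with Assumption~\ref{asm:sps} weakened to $z \le n/(20\mu^2 d)$.
\end{claim}

\begin{proof}
The new features $H_k^{-1}F_k = U_k V_k^\top$ have incoherence $\mu_k$, and all their singular values equal $1$. The new latent matrix $H_1 W^* H_2$ has rank at most $r$ and norm at most $s^2 c_W$. The product $a c_W$ is unchanged. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{CONCLUSION}
The convergence of IRPCA-IHT, for square or rectangular data and with or without noise, reduces to the single chain of inequalities \eqref{eqn:chain}. We leave two questions open.
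\begin{enumerate}
\item \citet{niranjan2017} ask whether $d$ can be replaced by $r$ in the corruption rate. Our proof uses incoherence only of the features, and does not address this.
\item Claim~\ref{clm:counter} uses a structured corruption. Does the original algorithm tolerate a milder dependence on $\kappa$ when the corruption is random, as their simulations suggest?
\end{enumerate}

\end{document}
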